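# HAZARD RATE ESTIMATION WITH CENSORED DATA AND GAUSSIAN WHITE NOISE: COMPARISON OF QUADRATIC RISKS WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an explicit formula which converts any square integrable estimator of the Gaussian white noise model into an estimator based on right-censored data. Its expected quadratic loss, restricted to the event that the hazard rate divided by the number at risk stays below the variance of the noise, is at most the Gaussian risk. This holds for every sample size and every Hilbert-valued target, with no regularity condition. We prove a converse for hazard rates bounded above and below, and we extend both results to integrated convex losses with a factor 4.

Suppose that the hazard rates lie between two positive constants and that follow-up reaches the end of the interval with positive probability. Then the minimax quadratic risk of any bounded target, over any class, lies between two Gaussian minimax risks with variances of order $1/n$, up to an exponentially small term. Under an arbitrary common modulus of continuity, the two variances can be matched locally within factors $1\pm\varepsilon$. This covers Hölder exponents below $1/2$, where we show that the comparison fails for general losses.

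AMS Classification: 62G05; 62N02; 62B15.

Keywords. Adaptive estimation. Comparison of experiments. Hazard rate. Minimax risk. White noise.

## 1. Introduction

The theory of nonparametric estimation is most complete in the Gaussian white noise model. With censored lifetimes one expects the same results, the variance of the noise being $h/(n(1-F))$, where $h$ is the hazard rate and $F$ is the distribution function of the observed times. These results have been obtained one at a time, often under additional restrictions.

Brunel and Comte (2004) prove oracle inequalities for penalized projection estimators of $h$, by combining a linearization of the Kaplan–Meier estimator with Talagrand's inequality. Their models have dimension at most $\sqrt n$, and their adaptive rates are stated for a regularity $\alpha>1/2$. For irregular partitions their penalty is proportional to $\sup h/(1-F)$, as a Gaussian penalty would be, but it carries a factor $\ln^2 n$. Reynaud-Bouret (2006) treats the multiplicative intensity model of Aalen (1978), and Baraud and Birgé (2009) select histograms for a Hellinger-type loss. Gaïffas and Guilloux (2009) point out that Talagrand's inequality is not available for general counting processes. Efromovich (2016) obtains the sharp minimax constant for Sobolev classes.

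The standard way of transferring all Gaussian results at once is Le Cam's asymptotic equivalence. For densities and Poisson intensities it holds on Hölder classes of exponent $\alpha>1/2$: see Nussbaum (1996), Brown et al. (2004) and Ray and Schmidt-Hieber (2018). It fails for $\alpha\le1/2$ (Brown and Zhang (1998)). Even where it holds, it compares bounded losses up to an additive error, which can be much larger than the risk under study.

We show that this obstruction does not concern quadratic risk. Let $T$ be any square integrable estimator based on $dZ=h\,dt+\sqrt v\,dW$, and let $Y(t)$ be the number of subjects at risk. We define an estimator $T^\sharp$, computed from the censored data alone, such that for every target $\psi$,
$$\mathbb E_h\Big(|T^\sharp-\psi|^2\,\mathbf 1_{\{h\le vY\text{ on }[0,1]\}}\Big)\ \le\ \mathbb E^v_h|T-\psi|^2 .\tag{1.1}$$
The only condition on $h$ is $\int h^2/v<\infty$. In our applications the event in (1.1) fails with exponentially small probability. The same $T^\sharp$ works for all $h$, so oracle inequalities and adaptation properties are transferred together with minimax upper bounds. A converse transfers lower bounds.

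The method is to match the expectations of two estimators, as functions of $h$, instead of their distributions. Its ingredients have a long history. In Gaussian and Poisson families, the variance of a statistic is a series in the derivatives of its mean (Bhattacharyya (1946), Morris (1983)). The infinite-dimensional form of this fact is the common chaos structure of Wiener and Poisson spaces (Itô (1956), Last and Penrose (2011)). Unbiased estimators of polynomials are used in both families to estimate functionals (Cai and Low (2011), Wu and Yang (2016)). The closest comparisons that we know are those of Kunisky (2021), for tests by low-degree polynomials in exponential families, and of Makur and Polyanskiy (2018), who order channels by $\chi^2$-divergences. To our knowledge, (1.1), its converse and their minimax consequences are new.

Section 2 describes the models. Section 3 defines $T^\sharp$ and states the comparison theorems. Section 4 applies them to minimax and adaptive estimation. Section 5 shows that some restriction on the loss is necessary. The longer proofs are in Section 6.

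## 2. Notations and assumptions

The lifetimes $X_1^0,\dots,X_n^0$ are i.i.d. with hazard rate $h$. The censoring times $C_1,\dots,C_n$ are i.i.d. with distribution $G$, and are independent of the lifetimes. No regularity is assumed on $G$. We work on $[0,1]$ and stop the observation at time 1, so that $C_i\le1$. The data are $X_i=X_i^0\wedge C_i$ and $\delta_i=\mathbf 1_{\{X^0_i\le C_i\}}$. We set
$$N(t)=\sum_{i=1}^n\delta_i\mathbf 1_{\{X_i\le t\}},\qquad Y(t)=\sum_{i=1}^n\mathbf 1_{\{X_i\ge t\}},\qquad y_h(t)=\mathbb P(X_1\ge t)=e^{-\int_0^th}\,\mathbb P(C_1\ge t).$$
The set of jump times of $N$ is $\mathcal D$, and expectations are denoted by $\mathbb E_h$. The following property is classical.

**[A]** $N$ is a counting process with finitely many jumps on $[0,1]$ and intensity $Y(t)h(t)$, where $Y$ is an observed nonnegative predictable process.

Property [A] also holds for left-truncated data, for the transitions of a Markov process, and for a Poisson process, in which case $Y$ is deterministic.

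Let $v:[0,1]\to(0,\infty)$ be measurable and let $\mathbb L_v=\{f:\int_0^1f^2/v<\infty\}$. The white noise model with variance $v$ consists in observing the Gaussian variables $\int u\,dZ$, $u\in\mathbb L^2(v\,dt)$, where
$$dZ(t)=f(t)\,dt+\sqrt{v(t)}\,dW(t),\qquad f\in\mathbb L_v .$$
Expectations in this model are denoted by $\mathbb E_f^v$. For fixed $v$, its distributions are mutually equivalent, with square integrable likelihood ratios. For $u\in\mathbb L^2(v\,dt)$, put
$$e_u=\exp\Big(\int u\,dZ-\frac12\int u^2v\Big).$$
Then
$$\mathbb E^v_f\,e_u=\exp\Big(\int uf\Big),\qquad \mathbb E_f^v(e_ue_{u'})=\exp\Big(\int(u+u')f+\int uu'v\Big).\tag{2.1}$$

Estimators take values in a separable real Hilbert space $(\mathbb V,|\cdot|)$. Typical choices are $\mathbb L^2([0,1])$ for $h$ itself and $\mathbb R$ for a functional. We call *elementary* a finite sum $\sum_ic_ie_{u_i}$ with $c_i\in\mathbb V$. Under each $f\in\mathbb L_v$, the elementary statistics are dense among the square integrable ones (see Janson (1997)).

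We use two standard tools. By Schur's theorem, entrywise products of positive semidefinite matrices are positive semidefinite. So if $(A_{ij})$ is positive semidefinite, then so are $(e^{A_{ij}})$ and $(e^{A_{ij}}-1)$. By Massart (1990),
$$\mathbb P\big(\|Y/n-y_h\|_\infty>x\big)\le2e^{-2nx^2}.\tag{2.2}$$

## 3. Study of one estimator

### 3.1. Definition of the estimator

We first expand the expectation of a Gaussian estimator as a function of the signal.

**Lemma 3.1.** *Let $T$ be a statistic of the white noise model such that $\mathbb E_h^v|T|^2<\infty$ for some $h\in\mathbb L_v$. There exist $\mu_0\in\mathbb V$ and symmetric kernels $\mu_k\in\mathbb L^2((v\,dt)^{\otimes k};\mathbb V)$, unique up to null sets, such that for all $f\in\mathbb L_v$,*
$$\mathbb E^v_fT=\sum_{k\ge0}\frac1{k!}\int\mu_k(t_1,\dots,t_k)f(t_1)\cdots f(t_k)\,dt_1\cdots dt_k .\tag{3.1}$$
*For every such $h$ and every $R>0$, with $\rho^2=\int h^2/v$,*
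$$\sum_{k\ge0}\frac{R^k}{k!}\|\mu_k\|\le e^{(R+\rho)^2/2}\big(\mathbb E^v_h|T|^2\big)^{1/2}.\tag{3.2}$$

The kernels depend only on $T$ and $v$. We define
$$T^\sharp=\mu_0+\sum_{k\ge1}\ \sum_{\substack{t_1<\dots<t_k\\ t_1,\dots,t_k\in\mathcal D}}\frac{\mu_k(t_1,\dots,t_k)}{Y(t_1)\cdots Y(t_k)} .\tag{3.3}$$
Thus $f(t)dt$ is replaced in (3.1) by the Nelson–Aalen increment $dN/Y$, and the diagonals are removed. The sum is finite, and almost surely it does not depend on the versions of the kernels (see Section 6.2). The map $T\mapsto T^\sharp$ is linear, preserves constants, and commutes with bounded linear operators on $\mathbb V$. Here are three examples.

- If $T=\int\varphi\,dZ$, then $T^\sharp=\int\varphi\,dN/Y$. Projection estimators therefore become those of Brunel and Comte (2004), with weights $1/Y$ in place of $\ln(1+1/Y)$.

- If $T=e_u$, then $\mu_k=u^{\otimes k}$ and
$$e_u^\sharp=\prod_{t\in\mathcal D}\Big(1+\frac{u(t)}{Y(t)}\Big).\tag{3.4}$$
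For $u=-\mathbf 1_{[0,x]}$ this is the Kaplan–Meier estimator at $x$.

- Let $T=\tau(\int\varphi_1dZ,\dots,\int\varphi_DdZ)$, with $(\varphi_j)$ orthonormal in $\mathbb L^2(v\,dt)$. This covers thresholding and model selection. Let $\xi,\xi'$ be independent standard Gaussian vectors and $\zeta=\sum_j(\xi_j+\mathrm i\xi_j')\varphi_j$. Since $\mathbb E^v_fT=\mathbb E[\tau(\xi)\exp(\int\zeta f)]$, we get
$$T^\sharp=\mathbb E_{\xi,\xi'}\Big[\tau(\xi)\prod_{t\in\mathcal D}\Big(1+\frac{\zeta(t)}{Y(t)}\Big)\Big].$$

We make no claim that these expressions can be computed quickly in general.

### 3.2. Comparison of the quadratic risks

Let
$$\Omega_v=\{h(t)\le v(t)Y(t)\text{ for all }t\in[0,1]\}.$$

**Theorem 3.1.** *Assume* [A]*, with $h\in\mathbb L_v$ and $\mathbb E^v_h|T|^2<\infty$. Then for every $\psi\in\mathbb V$,*
$$\mathbb E_h\big(|T^\sharp-\psi|^2\mathbf 1_{\Omega_v}\big)\le\mathbb E_h^v|T-\psi|^2 .\tag{3.5}$$

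The target $\psi$ may be any function of $h$. The estimator $T^\sharp$ involves neither $h$, nor $\psi$, nor the censoring mechanism.

For the converse we go through a Poisson process. In the next two statements, $v$ and $w$ are measurable functions on $[0,1]$, bounded and bounded away from zero. We call $h$ *admissible* if it is bounded and $h\ge vw$.

**Lemma 3.2.** *Let $\Pi$ be a Poisson process on $[0,1]$ with intensity $wh$, and let $U$ be a statistic of $\Pi$. There is a statistic $U^\circ$ of the white noise model, not depending on $h$, such that for every admissible $h$ and every $\psi\in\mathbb V$,*
$$\mathbb E^v_h|U^\circ-\psi|^2\le\mathbb E_h|U-\psi|^2 .$$

**Theorem 3.2.** *Consider the censored model, with $G$ fixed and $w\le n$, and let $\Omega'_w=\{Y\le w\text{ on }[0,1]\}$. For every estimator $S$ there is an estimator $S^\flat$ of the white noise model, depending only on $S,G,v,w$, such that for every admissible $h$ and every $\psi\in\mathbb V$,*
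$$\mathbb E^v_h|S^\flat-\psi|^2\le\mathbb E_h|S\mathbf 1_{\Omega'_w}-\psi|^2\le \mathbb E_h|S-\psi|^2+|\psi|^2\big(1-\mathbb P_h(\Omega_w')\big).\tag{3.6}$$

For $w\equiv n$ the last term vanishes.

### 3.3. Other losses

Theorem 3.1 already applies to tests. If $T\in\{0,1\}$, Markov's inequality shows that the test $\mathbf 1_{\{T^\sharp>1/2\}}$ errs on $\Omega_v$ with a probability at most four times that of $T$.

The same factor is obtained for convex losses. Let $\nu$ be a finite measure on $[0,1]$, and consider estimators with values in $\mathbb L^1(\nu)$. A Dirac measure gives real-valued estimators.

**Theorem 3.3.** *To an estimator $T$ of the white noise model one can associate an estimator $\tilde T$, based on $(N,Y)$, with the following property. If* [A] *holds with $h\in\mathbb L_v$ and $\mathbb E^v_h\int|T|d\nu<\infty$, then for every $\psi\in\mathbb L^1(\nu)$ and every convex $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$,*
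$$\mathbb E_h\Big(\mathbf 1_{\Omega_v}\int\ell(\tilde T-\psi)\,d\nu\Big)\le4\,\mathbb E^v_h\int\ell(T-\psi)\,d\nu .\tag{3.7}$$
*Conversely, in the setting of Theorem 3.2, one can associate to $S$ a Gaussian estimator $\tilde S$ such that, for every admissible $h$ with $\mathbb E_h\int|S|d\nu<\infty$ and all such $\psi$ and $\ell$,*
$$\mathbb E^v_h\int\ell(\tilde S-\psi)\,d\nu\le4\,\mathbb E_h\int\ell(S\mathbf 1_{\Omega'_w}-\psi)\,d\nu .$$

A single estimator thus works for all $\mathbb L^p$-losses, $1\le p<\infty$. The factor on the $p$-th root of the risk is $4^{1/p}$.

## 4. Minimax and adaptive estimation

Let $\mathcal H$ be a set of measurable functions on $[0,1]$. In Theorems 4.1 and 4.2 we assume that
$$0<a\le h\le b\quad\text{for all }h\in\mathcal H,\qquad \mathbb P(C_1\ge1)\ge q>0 .\tag{4.1}$$
Then $y_h\ge y_*:=qe^{-b}$.

Let $\psi:\mathcal H\to\mathbb V$ be a bounded target, normalized so that $|\psi(h)|\le1$. Let $r:\mathcal H\to[r_*,\infty)$ be a weight, with $r_*>0$. Both may depend on $n$. We define
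$$\mathcal R_n=\inf_S\sup_{h\in\mathcal H}\frac{\mathbb E_h|S-\psi(h)|^2}{r(h)},\qquad \mathcal G(\mathcal H,v)=\inf_T\sup_{h\in\mathcal H}\frac{\mathbb E^v_h|T-\psi(h)|^2}{r(h)} .$$
The choice $r\equiv1$ gives minimax risks. Taking for $r(h)$ an oracle bound, or a rate which depends on the regularity of $h$, gives the usual adaptation problems.

### 4.1. Comparison with a theoretical noise level

**Theorem 4.1.** *Under (4.1), for every $n\ge1$,*
$$\mathcal G\Big(\mathcal H,\frac an\Big)\ \le\ \mathcal R_n\ \le\ \mathcal G\Big(\mathcal H,\frac{2b}{ny_*}\Big)+\frac{e^{-ny_*/8}}{r_*}.\tag{4.2}$$
*The upper bound also holds when $a=0$.*

*Proof.* The lower bound is Theorem 3.2 with $w\equiv n$ and $v\equiv a/n$. For the upper bound, take $v\equiv2b/(ny_*)$ and use $T^\sharp\mathbf 1_{\{Y(1)\ge ny_*/2\}}$. This event is contained in $\Omega_v$. By Chernoff's bound its complement has probability at most $e^{-ny_*/8}$, and the loss there is at most 1. □

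Suppose for instance that $r\equiv1$, that $\psi$ is fixed, and that the Gaussian risk with constant variance $v$ is of order $v^\gamma\ln^{\gamma'}(1/v)$. Then $\mathcal R_n$ is of order $n^{-\gamma}\ln^{\gamma'}n$. This applies to $h$, to the density of the lifetime on $[0,1]$, and to functionals such as $\int h^2$ or $\int|h-1|$, on any class satisfying (4.1).

Since no regularity is involved, the dimension of the sample space plays no role. We record the consequence for complete data.

**Corollary 4.1.** *Let $\mathcal H$ be any set of probability densities on $[0,1]^d$ with values in $[a,b]$, $a>0$. Define $\mathcal R_n$ with $n$ i.i.d. observations, and $\mathcal G$ with white noise on $[0,1]^d$. Then for $0<\varepsilon<1$,*
$$\mathcal G\Big(\mathcal H,\frac a{(1+\varepsilon)n}\Big)-\frac{e^{-n\varepsilon^2/4}}{r_*}\ \le\ \mathcal R_n\ \le\ \mathcal G\Big(\mathcal H,\frac b{(1-\varepsilon)n}\Big)+\frac{e^{-n\varepsilon^2/4}}{r_*}.$$

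*Proof.* A measure-preserving isomorphism reduces the problem to $d=1$. The sample yields a Poisson process with intensity $(1-\varepsilon)nh$, unless an independent Poisson variable with mean $(1-\varepsilon)n$ exceeds $n$. A Poisson process with intensity $(1+\varepsilon)nh$ yields an $n$-sample, unless it has fewer than $n$ points. Each failure has probability at most $e^{-n\varepsilon^2/4}$, and we then use the estimate 0. Now apply Theorem 3.1 and Lemma 3.2. Auxiliary randomization is removed by Jensen's inequality. □

### 4.2. Random noise level

The two variances in (4.2) differ by a constant factor. To close this gap, we estimate $h/y_h$ from a small part of the sample. For $g\in\mathcal H$, let $\mathcal H(g,\eta)=\{h\in\mathcal H:\|h-g\|_\infty\le\eta\}$. The Gaussian risk of the hardest local problem is
$$\mathcal L_n(\lambda,\eta)=\sup_{g\in\mathcal H}\ \mathcal G\Big(\mathcal H(g,\eta),\ \frac{\lambda\,g}{n\,y_g}\Big).$$
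It depends on $G$ through $y_g$.

**Theorem 4.2.** *Assume (4.1), and assume that $\mathcal H$ is equicontinuous. Let $0<\varepsilon<1$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0]$, there are constants $K,c>0$, depending only on $\mathcal H,a,b,q,\varepsilon,\eta$, for which*
$$\mathcal L_n(1-\varepsilon,\eta)-\frac{Ke^{-cn}}{r_*}\ \le\ \mathcal R_n\ \le\ \mathcal L_n(1+\varepsilon,\eta)+\frac{Ke^{-cn}}{r_*}\tag{4.3}$$
*for all $n$, $\psi$, $r$ and all $G$ satisfying (4.1). The lower bound holds when $G$ is known. The upper bound is achieved, for all these $G$, by one estimator.*

**Remark 4.1.** Suppose that $r_*\mathcal L_n(1-\varepsilon,\eta)$ is bounded below by a negative power of $n$. Suppose also that $\mathcal L_n(1+\varepsilon,\eta)/\mathcal L_n(1-\varepsilon,\eta)$ tends to 1 when $n\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. Then (4.3) says that the exact minimax constant, or the exact constant of adaptation, is the Gaussian one. This does not require that the constant be known, and any modulus of continuity is allowed.

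### 4.3. A general collection of models

Let $(S_m)_{m\in\mathcal M_n}$ be any finite collection of subspaces of $\mathbb L^2([0,1])$ with finite dimensions $D_m$. Let $h_m$ be the projection of $h$ on $S_m$, and let $\pi_m>0$ satisfy $\sum_m\pi_m\le1$.

For Gaussian noise with known constant variance $v$, Leung and Barron (2006) show that an exponentially weighted average $T$ of the projection estimators satisfies
$$\mathbb E_h^v\|T-h\|^2\le\min_{m\in\mathcal M_n}\Big\{\|h-h_m\|^2+v\big(D_m+4\ln(1/\pi_m)\big)\Big\}.\tag{4.4}$$
Their result is finite-dimensional, and is applied here to the projection of $Z$ on the sum of the $S_m$.

**Corollary 4.2.** *Consider the censored model, with $y_h(1)>0$ and $\sup h/y_h\le B$ for a known $B$. Let $0<\varepsilon\le1$, take $v=(1+\varepsilon)B/n$ in (4.4), and let $\hat h$ be $T^\sharp$ truncated to $[0,B]$. Then*
$$\mathbb E_h\|\hat h-h\|^2\le\min_{m\in\mathcal M_n}\Big\{\|h-h_m\|^2+(1+\varepsilon)B\,\frac{D_m+4\ln(1/\pi_m)}n\Big\}+2B^2e^{-n\varepsilon^2y_h(1)^2/2}.$$

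*Proof.* Since $0\le h\le B$, truncation reduces the loss and bounds it by $B^2$. The event $\Omega_v$ contains $\{Y\ge ny_h/(1+\varepsilon)\}$. Apply (3.5), (4.4) and (2.2). □

There is no bound on the dimensions, no nesting, and no condition linking the supremum norm to the $\mathbb L^2$-norm.

For example, take piecewise polynomials of degree $s$ with $k$ knots chosen on a grid of mesh $1/L$, where $L$ is arbitrary. With $\pi_m=2^{-k-1}\binom{L-1}k^{-1}$, we have
$$D_m+4\ln(1/\pi_m)\le(k+1)\big(s+1+4\ln(2L)\big).$$
Theorem 4.3 of Brunel and Comte (2004), whose penalty also involves $\sup h/y_h$, has $L=\sqrt n$, a term of order $D_m\ln^2n$, and a factor 3 in front of the bias.

## 5. A counterexample for general losses

One may ask whether these results could follow from a randomization of the data, once some extra Gaussian noise is allowed. Below regularity $1/2$ they cannot, even if the variance is multiplied by a small power of $n$.

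**Proposition 5.1.** *Let $0<\alpha<1/2$ and $4\alpha/(2\alpha+1)<\beta\le1$. There are finite sets $\mathcal H_n$ of hazard rates satisfying*
$$\tfrac12\le h\le\tfrac32,\qquad |h(t)-h(t')|\le|t-t'|^\alpha,$$
*and decision problems on $\mathcal H_n$ with a 0–1 loss, with the following property. The minimax risk tends to 0 in white noise with variance $n^{-\beta}$, and it tends to 1 with $n$ censored observations, whatever $G$.*

Theorems 4.1 and 4.2 apply to this Hölder class as soon as $\mathbb P(C_1\ge1)>0$.

## 6. Proofs

### 6.1. Proof of Lemma 3.1

First let $T=\sum_ic_ie_{u_i}$ be elementary. By (2.1), the expansion (3.1) holds with $\mu_k=\sum_ic_iu_i^{\otimes k}$. Put $g_k=\sum_ic_ie^{\int u_ih}u_i^{\otimes k}$. Expanding the exponential in (2.1) gives
$$\mathbb E^v_h|T|^2=\sum_{k\ge0}\frac{\|g_k\|^2}{k!}.$$
Expanding $e^{-\int u_ih}$ gives
$$\mu_k=\sum_{j\ge0}\frac{(-1)^j}{j!}\int g_{k+j}(\,\cdot\,,s_1,\dots,s_j)\,h(s_1)\cdots h(s_j)\,ds .$$
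By the Cauchy–Schwarz inequality, the $j$-th integral has norm at most $\rho^j\|g_{k+j}\|$. Hence
$$\sum_k\frac{R^k}{k!}\|\mu_k\|\le\sum_l\frac{(R+\rho)^l}{l!}\|g_l\|\le e^{(R+\rho)^2/2}\Big(\sum_l\frac{\|g_l\|^2}{l!}\Big)^{1/2},$$
which is (3.2).

For general $T$, take elementary $T_j$ converging to $T$ in mean square under $h$. By (3.2) their kernels converge, and so do the series in (3.1). The left-hand sides of (3.1) converge because the likelihood ratios are square integrable. This proves (3.1) and (3.2).

Finally, replacing $f$ by $xf$, $x\in\mathbb R$, identifies each term of (3.1), and polarization identifies the symmetric kernels. In particular they do not depend on the $h$ used in the construction. □

### 6.2. Proof of Theorem 3.1

Since $(T-\psi)^\sharp=T^\sharp-\psi$, we may take $\psi=0$.

*Step 1: elementary statistics.* Let $T=\sum_ic_ie_{u_i}$. Define the predictable indicator $J(t)=\mathbf 1_{\{0<h(t)\le v(t)Y(t)\}}$, with $J/Y=0$ when $J=0$. Set
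$$P_i(t)=\exp\Big(\int_0^1u_ih-\int_0^tu_iJh\Big)\prod_{s\in\mathcal D,\ s\le t}\Big(1+\frac{u_i(s)J(s)}{Y(s)}\Big),$$
$$\Gamma_{ij}(t)=\langle c_i,c_j\rangle\exp\Big(\int_t^1u_iu_jv\Big),\qquad \Phi(t)=\sum_{i,j}\Gamma_{ij}(t)P_i(t)P_j(t).$$
The matrix $\Gamma(t)$ is positive semidefinite by Schur's theorem, so $\Phi\ge0$. By (2.1),
$$\Phi(0)=\mathbb E^v_h|T|^2 .$$

On $\Omega_v$ we have $J=\mathbf 1_{\{h>0\}}$, and almost surely $N$ does not jump on $\{h=0\}$. So (3.4) gives $P_i(1)=e_{u_i}^\sharp$, and therefore
$$\Phi(1)=\Big|\sum_ic_iP_i(1)\Big|^2=|T^\sharp|^2\quad\text{a.s. on }\Omega_v .$$

It remains to show that $\mathbb E_h\Phi(1)\le\Phi(0)$. Between the jumps of $N$, the derivative of $\Gamma_{ij}P_iP_j$ is
$$-\Gamma_{ij}P_iP_j\,\big[(u_i+u_j)Jh+u_iu_jv\big].$$
At a jump, $\Gamma_{ij}P_iP_j$ is multiplied by $1+(u_i+u_j)J/Y+u_iu_jJ/Y^2$. Compensating $dN$ by $Yh\,dt$, we obtain
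$$\Phi(t)=\Phi(0)+M(t)-\int_0^t\Big(v-\frac{Jh}Y\Big)\sum_{i,j}\Gamma_{ij}\,(u_iP_i)(u_jP_j)\,ds,\tag{6.1}$$
where
$$M(t)=\int_0^t\sum_{i,j}\Gamma_{ij}(s)P_i(s-)P_j(s-)\Big[\frac{(u_i+u_j)J}Y+\frac{u_iu_jJ}{Y^2}\Big](dN-Yh\,ds).$$

The paths of the $P_i$ are bounded, $\int|u_i|h<\infty$, and $\int|u_iu_j|Jh/Y\le\int|u_iu_j|v<\infty$. So $M$ is a local martingale.

The integrand in (6.1) is nonnegative, because $Jh/Y\le v$ and $\Gamma$ is positive semidefinite. Hence $M\ge-\Phi(0)$, and $M$ is a supermartingale. It follows that $\mathbb E_h\Phi(1)\le\Phi(0)$, which proves (3.5) for elementary $T$.

*Step 2: null sets.* Let $A\subset[0,1]^k$ be a Borel set of Lebesgue measure zero. We claim that almost surely no increasing $k$-tuple of points of $\mathcal D$ lies in $A$. For censored data this is clear, since the lifetimes have a joint density.

Under [A], argue by induction on $k$. Consider the predictable set of those $t$ for which $(t_1,\dots,t_{k-1},t)\in A$ for some jump times $t_1<\dots<t_{k-1}<t$. By Fubini's theorem and the induction hypothesis, this set is almost surely Lebesgue-null; for $k=1$ it is $A$ itself. The compensator of $N$ does not charge it, so neither does $N$.

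*Step 3: general statistics.* Take elementary $T_j$ converging to $T$ in mean square under $h$. By (3.2), along a subsequence, the kernels of every order converge almost everywhere. The sum (3.3) is finite, so Step 2 gives $T_j^\sharp\to T^\sharp$ almost surely. Fatou's lemma and Step 1 give (3.5). □

### 6.3. Proof of Lemma 3.2

For bounded $u$, let $p_u=\prod_{t\in\Pi}(1+u(t)/w(t))$. Under the intensity $wf$, with $f\ge0$ bounded,
$$\mathbb E_f\,p_u=\exp\Big(\int uf\Big),\qquad\mathbb E_f(p_up_{u'})=\exp\Big(\int(u+u')f+\int uu'\frac fw\Big).$$
Let $h$ be admissible. Comparing with (2.1), the difference $\mathbb E_h|\sum_ic_ip_{u_i}|^2-\mathbb E^v_h|\sum_ic_ie_{u_i}|^2$ equals
$$\sum_{i,j}\langle c_i,c_j\rangle\,e^{\int(u_i+u_j)h}\,e^{\int u_iu_jv}\Big(e^{\int u_iu_j(h/w-v)}-1\Big).$$
This is nonnegative by Schur's theorem, since $h/w\ge v$.

The sums $\sum_ic_ip_{u_i}$ are dense among the square integrable statistics of $\Pi$. Indeed, the $p_u$ include all the variables $\exp(-\sum_{t\in\Pi}\kappa(t))$ with $\kappa\ge0$ bounded, whose span is dense (Last and Penrose (2011)). So the map $\sum_ic_ip_{u_i}\mapsto\sum_ic_ie_{u_i}$ is well defined and extends to a linear contraction $\mathcal K_h$ between the two $\mathbb L^2$-spaces. It preserves constants and commutes with bounded operators on $\mathbb V$.

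It remains to remove the dependence on $h$. For bounded $f\ge0$, the likelihood ratios of $f$ with respect to $h$ are square integrable in both models. By continuity,
$$\mathbb E^v_f(\mathcal K_hU)=\mathbb E_fU .$$
Suppose that $U$ is square integrable under two admissible functions $h$ and $h'$, and put $\Delta=\mathcal K_hU-\mathcal K_{h'}U$. Then $\mathbb E_f^v\Delta=0$ for all bounded $f\ge0$. Taking $f$ constant on the cells $I_j$ of a dyadic partition, we get
$$\mathbb E^v_0\Big[\Delta\exp\Big(\sum_j\theta_j\int_{I_j}\frac{dZ}v\Big)\Big]=0\qquad\text{for all }\theta_j\ge0 .$$
By uniqueness of Laplace transforms, the conditional expectation of $\Delta$ given the variables $\int_{I_j}dZ/v$ is zero. Refining the partition gives $\Delta=0$ almost surely.

We can thus take $U^\circ=\mathcal K_hU$ for any admissible $h$ under which $U$ is square integrable. For the other admissible $h$, the inequality to be proved is trivial. □

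### 6.4. Proof of Theorem 3.2

We use the standard Poisson embedding of a counting process; see for instance Brémaud and Massoulié (1996). Let $\Xi$ be a Poisson process on $[0,1]\times(0,n]$ with intensity $h(t)\,dt\,dx$, and draw $C_1,\dots,C_n$ independently from $G$.

Start with $n$ subjects. Subject $i$ leaves the risk set after time $C_i$, if it has not failed before. At a point $(t,x)$ of $\Xi$ with $x\le Y(t)$, the $\lceil x\rceil$-th subject currently at risk fails. Given the $C_i$, each subject at risk fails with intensity $h$, and there are no simultaneous failures. The resulting sample therefore has the distribution of Section 2.

Now run the same construction using only the points with $x\le w(t)$. If the risk process of either construction stays below $w$, then the two constructions coincide, by induction on the points of $\Xi$. So $S\mathbf 1_{\Omega'_w}$ is a function of the $C_i$ and of these points alone.

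The time coordinates of these points form a Poisson process $\Pi$ with intensity $wh$. Given $\Pi$, their second coordinates are independent and uniform on $(0,w(t)]$, whatever $h$. Hence
$$U=\mathbb E(S\mathbf 1_{\Omega'_w}\mid\Pi)$$
is a statistic of $\Pi$. We set it to 0 where the defining integral does not converge absolutely. Put $S^\flat=U^\circ$. Lemma 3.2 and Jensen's inequality give (3.6). □

### 6.5. Proof of Theorem 3.3

For $x\in\mathbb R$, let $\iota(x)\in\mathbb L^2(\mathbb R)$ be the function $z\mapsto\mathbf 1_{\{x\le z\}}-\mathbf 1_{\{0\le z\}}$. Then $\iota(0)=0$ and $\|\iota(x)-\iota(x')\|^2=|x-x'|$.

Applied pointwise, $\iota$ turns $T$ into a square integrable statistic with values in $\mathbb V=\mathbb L^2(\nu\otimes dz)$. Let $V=\iota(T)^\sharp$. Define $\tilde T(t)$ as the smallest minimizer of the continuous and coercive function $x\mapsto\|V(t,\cdot)-\iota(x)\|$.

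Fix $x\ge0$ and put $\chi=\psi+x$. Let $Q$ be the operator of multiplication by the indicator of $\{(t,z):z\ge\chi(t)\}$. For any $f\in\mathbb L^1(\nu)$, the section at $t$ of $Q(\iota(f)-\iota(\chi))$ has squared norm $(f(t)-\chi(t))_+$.

Consider a point $t$ with $\tilde T(t)>\chi(t)$. The functions $\iota(\tilde T(t))$ and $\iota(\chi(t))$ agree for $z<\chi(t)$. By minimality, the sections at $t$ therefore satisfy
$$\|Q(V-\iota(\tilde T))\|\le\|Q(V-\iota(\chi))\| .$$
By the triangle inequality, $(\tilde T(t)-\chi(t))_+$ is at most four times the square of the right-hand side. Integrating in $t$,
$$\int(\tilde T-\chi)_+d\nu\le4\,|QV-Q\iota(\chi)|^2 .$$
Since $QV=(Q\iota(T))^\sharp$, Theorem 3.1 yields
$$\mathbb E_h\Big(\mathbf 1_{\Omega_v}\int(\tilde T-\psi-x)_+d\nu\Big)\le4\,\mathbb E^v_h\int(T-\psi-x)_+d\nu .$$
The symmetric argument gives the same bound for $(\psi-\tilde T-x)_+$.

Every $\ell$ as in the statement can be written
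$$\ell(z)=\int_{[0,\infty)}(z-x)_+\,\lambda_+(dx)+\int_{[0,\infty)}(-z-x)_+\,\lambda_-(dx)$$
with nonnegative measures $\lambda_\pm$. Integrating the two bounds gives (3.7).

For the converse, take $V=\iota(S)^\flat$ and use the first inequality of (3.6). The map $\flat$ commutes with $Q$, and $\iota(S)\mathbf 1_{\Omega'_w}=\iota(S\mathbf 1_{\Omega'_w})$, so the argument is unchanged. □

### 6.6. Proof of Theorem 4.2

Choose $\eta_0$ so that every $\eta\le\eta_0$ satisfies
$$e^\eta\le1+\frac\varepsilon4,\qquad\eta\le\frac{a\varepsilon}2,\tag{6.2}$$
$$\Big(1+\frac\varepsilon2\Big)\Big(1-\frac\varepsilon4\Big)\Big(1-\frac\eta a\Big)\frac{y_*-\eta}{y_*+\eta}\ge1,\qquad 1+\frac\varepsilon2\le(1+\varepsilon)\Big(e^{-\eta}-\frac{2\eta}{y_*}\Big).\tag{6.3}$$
If $\|h-g\|_\infty\le\eta$, then $e^{-\eta}y_g\le y_h\le e^\eta y_g$. The constants $K,c$ may change from line to line. Small values of $n$ are absorbed in $K$.

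*Lower bound.* Fix $g\in\mathcal H$, and put
$$w=n\min\{1,(1+\varepsilon/2)y_g\},\qquad v=\frac{(1-\varepsilon)g}{ny_g}.$$
Let $h\in\mathcal H(g,\eta)$. By (6.2), $vw\le(1-\varepsilon/2)g\le h$, so $h$ is admissible.

If $Y(t)>w(t)$ for some $t$, then $Y(t)/n-y_h(t)>\varepsilon y_*/4$, again by (6.2). By (2.2), this has probability at most $2e^{-cn}$. Theorem 3.2 gives
$$\mathcal G(\mathcal H(g,\eta),v)\le\mathcal R_n+2e^{-cn}/r_* .$$
It remains to take the supremum over $g$.

*Upper bound: the preliminary estimators.* We use the first $n_0=\lfloor\varepsilon n/4\rfloor$ observations, with processes $N_0$ and $Y_0$. By equicontinuity, there is a finite partition of $[0,1]$ into intervals on which every $h\in\mathcal H$ oscillates by at most $\eta/5$. There is also a finite $\eta/5$-net of $\mathcal H$ for the supremum norm, contained in $\mathcal H$.

Let $\tilde h$ be equal to $|I|^{-1}\int_IdN_0/Y_0$ on each interval $I$ of the partition. Let $\hat g$ be a point of the net closest to $\tilde h$. With $t^+=2^{-n}\lceil2^nt\rceil$, put
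$$\hat y(t)=\max\{y_*,\,Y_0(t^+)/n_0\},\qquad \hat v=\Big(1+\frac\varepsilon2\Big)\frac{\hat g}{n\hat y}.$$

Let $\mathcal E$ be the event that $\|\tilde h-h\|_\infty\le2\eta/5$ and $\|Y_0/n_0-y_h\|_\infty\le\eta$. The integral $\int_IdN_0/Y_0$ differs by at most $\|n_0/Y_0-1/y_h\|_\infty$ from
$$\frac1{n_0}\sum_{i\le n_0}\frac{\delta_i\mathbf 1_I(X_i)}{y_h(X_i)} .$$
This is a mean of independent variables in $[0,1/y_*]$, with expectation $\int_Ih$. So Hoeffding's inequality and (2.2) give $\mathbb P_h(\mathcal E^c)\le Ke^{-cn}$, uniformly in $h$ and $G$.

On $\mathcal E$ we have $\|\tilde h-\hat g\|_\infty\le3\eta/5$, and hence
$$h\in\mathcal H(\hat g,\eta),\qquad|\hat y(t)-y_h(t^+)|\le\eta\quad\text{for all }t.\tag{6.4}$$

*Upper bound: the estimator.* The pair $(\hat g,\hat v)$ takes finitely many values. For each of them, choose an estimator $T$ of the white noise model with variance $\hat v$, with values in the unit ball of $\mathbb V$, whose weighted risk on $\mathcal H(\hat g,\eta)$ is at most $\mathcal G(\mathcal H(\hat g,\eta),\hat v)+e^{-n}/r_*$.

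Compute $T^\sharp$ from the other $n_1=n-n_0$ observations, whose risk process is $Y_1$. Let $\hat S$ be its projection on the unit ball. This estimator does not involve $G$, and its loss is at most 4.

With probability at least $1-2e^{-cn}$, we have $Y_1\ge n_1(y_h-\eta)$ on $[0,1]$. On $\mathcal E$ we have $\hat y\le y_h+\eta$ and $\hat g\ge(1-\eta/a)h$. When both events occur, the first inequality of (6.3) gives $\hat vY_1\ge h$. Theorem 3.1, applied conditionally on the first sample, then gives
$$\frac{\mathbb E_h|\hat S-\psi(h)|^2}{r(h)}\le\mathbb E_h\Big(\mathbf 1_{\mathcal E}\,\mathcal G(\mathcal H(\hat g,\eta),\hat v)\Big)+\frac{Ke^{-cn}}{r_*}.\tag{6.5}$$

*Upper bound: comparison of the variances.* Fix an outcome in $\mathcal E$, and put $v^*=(1+\varepsilon)\hat g/(ny_{\hat g})$. Since $y_h$ is nonincreasing, $\int_0^1(y_h(t)-y_h(t^+))\,dt\le2^{-n}$. So the set
$$A=\{t:y_h(t)-y_h(t^+)>\eta\}$$
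has measure at most $2^{-n}/\eta$. Outside $A$, (6.4) gives $\hat y\ge y_h-2\eta\ge(e^{-\eta}-2\eta/y_*)y_{\hat g}$. Hence $\hat v\le v^*$ outside $A$, by (6.3).

Keep $A$ fixed, and consider a white noise with variance $\hat v$ and any signal $f\in\mathcal H$. Outside $A$, add independent noise with variance $v^*-\hat v$. On $A$, replace the observation by pure noise with variance $v^*$. The result has variance $v^*$ and signal $f\mathbf 1_{A^c}$. Its total variation distance from the white noise with variance $v^*$ and signal $f$ is at most
$$\Big(\int_Af^2/v^*\Big)^{1/2}\le K(n2^{-n})^{1/2}.$$
Gaussian estimators may be taken with values in the unit ball, and averaging over the added noise reduces their risk. Consequently
$$\mathcal G(\mathcal H(\hat g,\eta),\hat v)\le\mathcal G(\mathcal H(\hat g,\eta),v^*)+\frac{Ke^{-cn}}{r_*}\le\mathcal L_n(1+\varepsilon,\eta)+\frac{Ke^{-cn}}{r_*}.$$
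Together with (6.5), this proves the upper bound. □

### 6.7. Proof of Proposition 5.1

The condition on $\beta$ allows us to choose $\gamma$ with $2-\beta<\gamma<\beta/(2\alpha)$. Let $m=\lceil n^\gamma\rceil$. Let $\varphi(x)=\min(x,1-x)$ on $[0,1]$ and $\varphi=0$ elsewhere, and put $\varphi_j(t)=\varphi(mt-j+1)$. The functions
$$h_\theta=1+m^{-\alpha}\sum_{j=1}^m\theta_j\varphi_j,\qquad\theta\in\{-1,1\}^m,$$
satisfy the stated bounds. Put
$$\kappa=m^{-\alpha}\sqrt{\frac{n^\beta}{12m}}\le1,\qquad\tau=\frac{m\kappa}4 .$$
By the choice of $\gamma$,
$$\sqrt m=o(\tau),\qquad nm^{-\alpha}=o(\tau).\tag{6.6}$$
A decision is a vector $s\in\{-1,1\}^m$. Its loss is 1 if $\sum_js_j\theta_j<\tau$, and 0 otherwise.

*White noise.* Let $s_j$ be the sign of $\int\varphi_j\,(dZ-dt)$. After normalization, these integrals are independent with distributions $\mathcal N(\theta_j\kappa,1)$. Hence $\mathbb E(s_j\theta_j)\ge\kappa/2$. The sum $\sum_js_j\theta_j$ has mean at least $2\tau$ and variance at most $m$. The risk is therefore at most $m/\tau^2$, which tends to 0.

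*Censored data.* Give $\theta$ the uniform prior. The likelihood is proportional to $\prod_{t\in\mathcal D}h_\theta(t)\exp(-\int Yh_\theta)$, which factorizes over the cells. So the $\theta_j$ are conditionally independent given the data.

Two subjects with hazard rates $h$ and $h'$ can be coupled so that their observations differ with probability at most $\int_0^1|h-h'|$. Changing $\theta_j$ therefore changes the distribution of the sample by at most $nm^{-\alpha-1}/2$ in total variation. It follows that
$$\mathbb E\big|\mathbb E(\theta_j\mid\text{data})\big|\le nm^{-\alpha-1}/2 .$$
For any decision rule, the conditional variance of $\sum_js_j\theta_j$ is at most $m$. Hence
$$\mathbb E\Big|\sum_js_j\theta_j\Big|\le\sqrt m+nm^{-\alpha}/2 .$$
By (6.6) and Markov's inequality, the Bayes risk tends to 1. □
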